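# A Dwell-Time Theorem for Almost Global Stability of Transverse Gradient-Like Modes, with Application to Synergistic Control on SO(3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each law of a centrally synergistic attitude controller stabilizes the target almost globally, which is regarded as protection against faults of the switching logic. We ask whether this property survives switching. First, we prove a dwell-time theorem for smooth gradient-like modes that share a compact forward-invariant set and an exponentially stable target. Suppose that the unwanted equilibria are unstable and normally hyperbolic, and that the unstable manifolds of each mode are transverse to the stable manifolds of every mode. Then sufficiently slow switching makes the volume of unconverged states decay at any prescribed exponential rate below the least sum of unstable exponents. If switches are confined to the ticks of a slow clock, the bound holds for all signals simultaneously, and hence for every state-dependent fault. For hyperbolic equilibria on a closed manifold, the hypothesis is open and dense and the rate is optimal. Second, we show that some hypothesis is needed: the isotropic modified trace function is the only one all of whose warped gradient families tolerate slow switching. Finally, we treat the synergistic PD law, assuming either a small warping gain, or large damping and a trace condition.

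## 1. Introduction

No continuous feedback stabilizes a rigid-body attitude globally [2], so smooth designs settle for almost global stability. Synergistic control recovers global stability by switching among the gradients of several potential functions [3–5]. Tong and Cheng [1] extended the construction of *central* families, in which every potential has its minimum at the target, to all modified trace functions. Their practical argument for centrality is tolerance of faults in the switching mechanism, which they illustrate by freezing the mode.

A faulty logic can also keep switching. Their argument then needs an answer to a basic question: *if every mode is almost globally stable, is the slowly switched system almost globally stable?* For globally exponentially stable modes, the corresponding statement is the dwell-time theorem of Morse [6,7]. Its proof does not carry over, because almost global convergence is not uniform and each switch can place a set of positive volume next to an unstable equilibrium of the new mode.

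The closest results we know are of two kinds. Karabacak, Kıvılcım and Wisniewski [8] obtain almost global stability for time-dependent signals from Lyapunov densities that satisfy compatibility conditions. Such densities must first be found. Angeli and Praly [9] treat small time-varying perturbations of one system with isolated unstable equilibria. Neither work decides the question for unrelated modes or for an adversarial state-dependent logic.

We make three contributions. First, the answer is positive for smooth gradient-like modes under a transversality condition (Theorems 1 and 2). The modes may be far apart and may have continua of equilibria, as in [1]. For hyperbolic equilibria on a closed manifold, the condition is open and dense and our decay rate is optimal. Second, the answer is negative in general, even for centrally synergistic families. We determine exactly which Morse–Bott potentials without spurious minima admit such failures (Theorem 3). Third, we give conditions under which the controller of [1], with a clocked mode variable, is globally stable when the logic is healthy and almost globally stable whatever the logic does (Proposition 1).

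The proof compares two estimates of a Gramian determinant: it is large on every unconverged trajectory, but its integral is small. Several ingredients are borrowed. The integral estimate uses the volume bounds of Yomdin and Gromov [10,11], which Burguet [12] has used to bound Lyapunov exponents at Lebesgue-typical points. Expressing transversality through bounded adjoint solutions goes back to Mañé [13] and Palmer [14]. Comparing the number of control signals with an escape rate comes from invariance entropy [15,16].

Section 2 formulates the problem, Section 3 states the results, Section 4 examines the example of [1], and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries and Problem Statement

### 2.1 Notation

Let $\mathcal X$ be a smooth Riemannian $n$-manifold without boundary, with volume measure $\operatorname{vol}$. For a linear map $A$, we write $A^*$ for its dual and $\operatorname{Jac}(A|\Xi)$ for the factor by which it multiplies volume on a subspace $\Xi$. This factor is $1$ if $\Xi=0$.

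On $\mathrm{SO}(3)$, distance is rotation angle, $x^\wedge y=x\times y$, and $\mathcal R_a(\theta,u)$ is the rotation by $\theta$ about $u$. The eigenvalues of a symmetric matrix $A$ are $\lambda_i^A$.

Set $\|g\|_r=\max_{1\le j\le r}\sup\|D^jg\|$. We use Yomdin's lemma in the following form.

**Lemma 1** ([10,11]). *For positive integers $r,n,d$ there is a constant $\mu$ with the following property. Let $g:[0,1]^n\to\mathbb R^d$ be $C^r$ with $\|D^rg\|\le\Lambda$, where $\Lambda\ge1$, and let $B$ be a ball of radius one. Then $g^{-1}(B)$ is covered by the images of at most $\mu\Lambda^{n/r}$ maps $\psi:[0,1]^n\to[0,1]^n$ of class $C^r$ with $\|\psi\|_r\le1$ and $\|g\circ\psi\|_r\le1$.*

### 2.2 Switched systems

Consider
$$\dot x=f_{\sigma(t)}(x),\qquad \sigma(t)\in\mathcal Q=\{1,\dots,N\},\tag{1}$$
where $\sigma$ is piecewise constant and right-continuous. The solution map is $\phi^t_\sigma$, or $\phi^t_q$ if $\sigma\equiv q$. Let $\mathcal D_T$ be the set of signals whose consecutive switches are at least $T$ apart. Let $\mathcal P_T\subset\mathcal D_T$ be the set of *clocked* signals, which switch only at multiples of $T$.

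**Assumption 1.** The fields $f_q$ are $C^\infty$, and a compact set $\mathcal K\subset\mathcal X$ is forward invariant under each of them. An interior point $x_*$ of $\mathcal K$ is an equilibrium of every mode, with Hurwitz Jacobian. Each mode is *gradient-like*: some continuous $W_q:\mathcal K\to\mathbb R$ decreases strictly along its nonconstant trajectories.

The other equilibria of $f_q$ in $\mathcal K$ are called *unwanted*. They form a compact set $\mathcal E_q$, which we take to be nonempty.

Near $x_*$, each mode multiplies the distance to $x_*$ by at most $Ke^{-\lambda t}$, for some $K\ge1$ and $\lambda>0$. A signal in $\mathcal D_T$ multiplies it by at most $K^{2+t/T}e^{-\lambda t}$. We can therefore fix $T_1$ and an open neighborhood $O$ of $x_*$ such that, for $\sigma\in\mathcal D_{T_1}$, the target is uniformly stable and every solution that meets $O$ converges to it exponentially.

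### 2.3 Synergistic potential functions

A *potential* is a smooth function $\Psi\ge0$ that vanishes only at $x_*$. A *warped family* is a finite family $V_q=\Psi\circ\mathcal T_q$, where the $\mathcal T_q$ are smooth diffeomorphisms fixing $x_*$. It is *centrally synergistic with gap exceeding* $\delta>0$ if $V_q-\min_pV_p>\delta$ at every critical point of $V_q$ other than $x_*$.

The modified trace function is $\Psi_M(X)=\operatorname{tr}(M(I-X))$, where $M=M^\top$ and $G=\operatorname{tr}(M)I-M>0$. In terms of a unit quaternion $Q$ of $X$,
$$\Psi_M=2Q^\top\hat GQ,\qquad \hat G=\operatorname{diag}(0,G).\tag{2}$$
Hence $\Psi_M$ is Morse–Bott. Its unwanted critical points are the rotations $\mathcal R_a(\pi,v)$ with $Gv=\lambda_i^Gv$, and the Hessian there has eigenvalues
$$-\lambda_i^G,\qquad \lambda_j^G-\lambda_i^G\quad(j\ne i).\tag{3}$$
The families in [1,4] use the angular warping
$$\mathcal T_q(X)=X\mathcal R_a(\theta(X),u_q),\qquad \theta=2\arcsin\frac{k\Psi_M}{2\lambda^G_{\max}},\tag{4}$$
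with unit vectors $u_q$ and a gain $k>0$ small enough that (4) is a diffeomorphism.

### 2.4 Problem statement

The states that have not reached $O$ by time $t$ form the compact set
$$S_t(\sigma)=\{x\in\mathcal K:\ \phi^s_\sigma(x)\notin O\text{ for }0\le s\le t\}.$$
For $\sigma\in\mathcal D_{T_1}$, the nonconvergent states in $\mathcal K$ are exactly those in $\bigcap_tS_t(\sigma)$. Our first goal is to bound $\operatorname{vol}S_t(\sigma)$.

A state-dependent fault chooses a different signal for each initial state, so bounds for individual signals do not cover it. We call (1) **$T$-safe** if, outside one set of measure zero, every initial state converges to $x_*$ under *every* $\sigma\in\mathcal P_T$. Our second goal is to establish this property.

## 3. Main Result

### 3.1 The dwell-time theorem

A *connection* is a solution $x:\mathbb R\to\mathcal K$ of (1) that has at most one switch and does not converge to $x_*$. Equivalently, it has at most one switch and avoids $O$. An *adjoint solution* along $x$ is a covector field $\xi(s)$ whose pairing with every solution of the variational equation is constant.

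**Definition 1.** Let $\beta\in\mathbb R$. The family is **$\beta$-transverse** if no connection carries a nonzero adjoint solution with
$$\sup_{s\in\mathbb R}e^{\beta s}|\xi(s)|<\infty .$$
Counting the eigenvalues $\lambda$ of $Df_q(c)$ with multiplicity, set
$$h_\beta=\inf_{q\in\mathcal Q,\ c\in\mathcal E_q}\ \sum_{\operatorname{Re}\lambda>\beta}\operatorname{Re}\lambda,\qquad h=h_0 .$$

For an integer $t\ge1$, define
$$\mathcal J_t(x)=\det\Bigl(\sum_{j=0}^tD\phi_\sigma^j(x)^\top D\phi_\sigma^j(x)\Bigr)^{1/2}.$$
This is the Jacobian of the map $\Gamma_t(x)=(x,\phi^1_\sigma(x),\dots,\phi^t_\sigma(x))$. Let $Z_t(\sigma,\nu)$ be the set of $x\in\mathcal K$ whose trajectory on $[0,t]$ has length at most $\nu t$.

**Lemma 2.** *Let Assumption 1 hold. For every $\eta>0$ there are $\nu,C>0$ such that, for every signal $\sigma$ and integer $t\ge1$,*
$$\int_{Z_t(\sigma,\nu)}\mathcal J_t\,d\mathrm{vol}\le Ce^{\eta t}.$$
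*The constants depend on the fields only through bounds on their derivatives near $\mathcal K$.*

**Lemma 3.** *Let Assumption 1 hold, and let the family be $\beta$-transverse with $h_\beta>0$. For all $\eta,\nu>0$ there are $T_0,t_0$ such that, for $\sigma\in\mathcal D_{T_0}$ and integers $t\ge t_0$,*
$$S_t(\sigma)\subset Z_t(\sigma,\nu),\qquad \mathcal J_t\ge e^{(h_\beta-\eta)t}\ \text{ on }S_t(\sigma).$$

**Theorem 1.** *Let Assumption 1 hold, and let the family be $\beta$-transverse with $h_\beta>0$. For every $\kappa\in(0,h_\beta)$ there are $T_0\ge T_1$ and $C>0$ such that the following hold for all $T\ge T_0$ and $t\ge0$.*

1. *$\operatorname{vol}S_t(\sigma)\le Ce^{-\kappa t}$ for every $\sigma\in\mathcal D_T$.*
2. *$\operatorname{vol}\bigcup_{\sigma\in\mathcal P_T}S_t(\sigma)\le Ce^{-\kappa t}$.*

*In particular, $x_*$ is almost globally asymptotically stable on $\mathcal K$ for each $\sigma\in\mathcal D_T$, and (1) is $T$-safe on $\mathcal K$. The exceptional sets lie in compact sets of measure zero.*

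**Remark 1.** In item 2, $\mathcal P_T$ cannot be replaced by $\mathcal D_T$. If mode $p$ crosses a codimension-one stable manifold of mode $q$ transversally, a logic that switches at the instant of crossing traps an open set.

We next give geometric criteria. Suppose that each $\mathcal E_q$ is a finite disjoint union of closed normally hyperbolic manifolds, points included. Call the family **mutually transverse** if
$$W_p^u(c)\pitchfork W_q^s(\mathcal E')\tag{5}$$
for all $p,q\in\mathcal Q$, all $c\in\mathcal E_p$ and all components $\mathcal E'$ of $\mathcal E_q$. Here $W^u_p$ and $W^s_q$ are the unstable and stable manifolds for the indicated modes. For $p=q$ and isolated equilibria, (5) is the Morse–Smale condition.

**Theorem 2.** *Let Assumption 1 hold.*

1. *Suppose that the unwanted equilibria form normally hyperbolic manifolds, each with an unstable direction, and that the family is mutually transverse. Then the conclusions of Theorem 1 hold for every $\kappa\in(0,h)$.*
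2. *Let $\mathcal X=\mathcal K$ be closed. Among the families satisfying Assumption 1 whose unwanted equilibria are hyperbolic and unstable, the mutually transverse ones form a $C^1$-open and $C^\infty$-dense set.*
3. *Suppose that $\operatorname{div}f_q\ge d_0>0$ on $\mathcal E_q$ for all $q$. Then the conclusions of Theorem 1 hold for every $\kappa\in(0,d_0)$, with no further hypothesis.*

**Remark 2.** In the setting of item 2, the rate $h$ is optimal even for constant signals. The states that remain near a hyperbolic equilibrium for time $t$ have volume of order $\exp(-t\sum_{\operatorname{Re}\lambda>0}\operatorname{Re}\lambda)$ [17]. Generically, therefore, slow switching loses arbitrarily little of the escape rate of the worst mode.

### 3.2 Warped families

Central synergy cannot replace the hypotheses above.

**Theorem 3.** *Let $\mathcal X$ be closed and connected, with $n\ge2$. Let $\Psi$ be a Morse–Bott potential whose only local minimum is $x_*$. For a warped family set $f_q=-\nabla V_q$, so that every mode is almost globally asymptotically stable.*

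1. *If the Hessian of $\Psi$ is negative semidefinite at all unwanted critical points, then the conclusions of Theorem 1 hold for every warped family and every $\kappa\in(0,h)$.*
2. *Otherwise there is a centrally synergistic warped family such that, for every $T>0$, a periodic signal in $\mathcal P_T$ prevents convergence from a nonempty open set.*

*For $\Psi=\Psi_M$, item 1 applies if and only if $M$ is a multiple of the identity.*

**Remark 3.** The isotropic case is among the hardest to make synergistic in [1], because its critical set is a surface. It is also the only case that tolerates slow switching for every choice of warps.

### 3.3 Application to attitude control

For the set point $R_d=I$, the PD law of [1] gives
$$\dot R=R\omega^\wedge,\qquad J\dot\omega=(J\omega)^\wedge\omega-k_1\rho_q(R)-k_2\omega .\tag{6}$$
Here $J=J^\top>0$, $k_1,k_2>0$, and $\rho_q$ is defined by $\dot V_q=2\omega^\top\rho_q$. We pass the mode through a latch that is updated only at multiples of $T$. A healthy logic tests at these instants whether $V_q-\min_pV_p\ge\delta$, and if so selects a minimizing mode. A faulty logic supplies arbitrary modes.

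Let $\underline h$ be the positive root of
$$\lambda^J_{\max}z^2+k_2z=\tfrac12k_1\lambda^G_{\min}.\tag{7}$$

**Proposition 1.** *Consider (6) on $\mathrm{SO}(3)\times\mathbb R^3$ with a warped family of $\Psi_M$.*

1. *If the family is centrally synergistic with gap exceeding $\delta$, the healthy logic makes $(I,0)$ stable and globally attractive, for every $T>0$.*
2. *Suppose that $\operatorname{tr}\operatorname{Hess}V_q<0$ at every unwanted critical point of every $V_q$. For each $k_1$ and all sufficiently large $k_2$, there is $T_0$ such that (6) is $T$-safe for $T\ge T_0$.*
3. *Fix $M$, $k_1$, $k_2$, directions $u_1,\dots,u_N$ and $T>(\ln N)/\underline h$. With the warping (4), the system is $T$-safe for all sufficiently small $k$.*

**Remark 4.** The trace condition holds for every warping when $M$ is isotropic. The proposition also covers tracking by computed torque. With $\tilde R=RR_d^\top$ and $w=R_d(\omega-\omega_d)$, one can impose $\dot w=-k_1\rho_q(\tilde R)-k_2w$, and the error system is then (6) with $J=I$.

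## 4. Example

The simulations in [1] use $M=\operatorname{diag}(0.2,0.4,0.4)$, so that $G=\operatorname{diag}(0.8,0.6,0.6)$. The gain is $k=0.465$ and the directions lie in $\operatorname{span}\{e_2,e_3\}$. We verify the trace condition for this family.

At the maximum of $V_q$ the Hessian is negative definite. The other unwanted critical points are $Y=\mathcal R_a(\pi,v)\mathcal R_a(\theta(Y),u_q)^\top$ with $v\in\operatorname{span}\{e_2,e_3\}$. The derivative of (4) is a rotation plus a matrix of norm $g=|d\theta(Y)|$. By (3), if $g<1$,
$$\operatorname{tr}\operatorname{Hess}V_q(Y)\le-0.6(1-g)^2+0.2(1+g)^2 .$$
The right side is negative for $g\le0.26$.

Let $s=\sin(\theta(Y)/2)$, and let $\varphi$ be the angle between $v$ and $u_q$. A quaternion of $Y$ is $Q=(s\cos\varphi,\ \sqrt{1-s^2}\,v-s\,v\times u_q)$. From (2) and $|d\Psi_M|\le2|(\hat G-0.6I)Q|$ we obtain
$$\Psi_M(Y)=1.2-2s^2(0.6-0.8\sin^2\varphi),$$
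$$g\le\frac{2.5\,ks}{\sqrt{1-s^2}}\sqrt{0.36\cos^2\varphi+0.04\sin^2\varphi}.$$
If $\sin^2\varphi\le3/4$, then $s\le0.75k$ and $g<0.26$. Otherwise $s\le k$ gives $g<0.22$. Thus Theorem 2(3) applies to the gradient flows of this family, and Proposition 1(2) applies to its PD loop with large damping.

The tracking simulations in [1] have $\lambda^J_{\max}=0.7$, $k_1=60$, $k_2=6$ and $N=4$. Then $\underline h>2.35$, so Proposition 1(3) permits $T=0.6$ s for small $k$. Neither calculation certifies the particular combination $k=0.465$, $k_2=6$.

## 5. Conclusion

Slow switching preserves almost global stability for mutually transverse gradient-like modes with unstable, normally hyperbolic unwanted equilibria. A slow clock extends the guarantee to arbitrary faults of the logic. Without an additional hypothesis the statement is false, even for centrally synergistic families on $\mathrm{SO}(3)$. The threshold $T_0$ comes from compactness and is not explicit, and density of (5) is proved only for isolated equilibria. Computable thresholds and general warpings of saddle continua remain to be studied.

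## Appendix A. Proof of Lemma 2

Embed $\mathcal X$ as a closed submanifold of some $\mathbb R^d$ and use the induced metric. On $\mathcal K$, this changes lengths, volumes and $\mathcal J_t$ by factors bounded independently of $t$. Extend the $f_q$ from a neighborhood of $\mathcal K$ to compactly supported smooth fields on $\mathbb R^d$ with Lipschitz constant $L$. Put $\eta'=\eta/3$.

*Step 1: one tube.* For $y=(y_0,\dots,y_t)$, let
$$Y(y)=\{x\in\mathcal K:\ |\phi^j_\sigma(x)-y_j|\le\varepsilon,\ 0\le j\le t\}.$$
We choose $\varepsilon$ as follows. Fix $r>2nL/\eta'$. By the chain rule there is $c_r\ge1$ such that $\|D^r(F\circ\gamma)\|\le c_r\|F\|_r$ whenever $\|\gamma\|_r\le1$. Fix an integer $m$ with
$$\mu(c_re^{Lm})^{n/r}\le e^{\eta'm}.$$
Every transition map $F$ over an interval of length $m$ satisfies $\|DF\|\le e^{Lm}$, and its derivatives up to order $r$ are bounded independently of $\sigma$. Hence, for some $\varepsilon\in(0,1]$, every rescaled map $z\mapsto\varepsilon^{-1}F(\varepsilon z)$ has $\|\cdot\|_r\le e^{Lm}$.

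We claim that, for each integer $0\le i\le t/m$, the set $Y(y)$ is covered by the images of at most $C_0e^{\eta'mi}$ maps $\gamma:[0,1]^n\to\mathcal X$ with
$$\|\varepsilon^{-1}\phi_\sigma^{mi}\circ\gamma\|_r\le1,\qquad \|D(\phi_\sigma^{ml}\circ\gamma)\|\le\varepsilon\quad(0\le l\le i).$$
For $i=0$, cover $\mathcal K$ by finitely many small charts. For the inductive step, note that $g=\varepsilon^{-1}\phi_\sigma^{m(i+1)}\circ\gamma$ has $\|D^rg\|\le c_re^{Lm}$. Apply Lemma 1 to $g$ and the unit ball about $y_{m(i+1)}/\varepsilon$, and replace $\gamma$ by the maps $\gamma\circ\psi$. The earlier first-derivative bounds persist because $\|D\psi\|\le1$. This proves the claim.

For $i=\lfloor t/m\rfloor$, each of these maps satisfies $\|D(\phi_\sigma^j\circ\gamma)\|\le e^{Lm}$ for all $j\le t$. So the Jacobian of $\Gamma_t\circ\gamma$ is at most $(t+1)^{n/2}e^{nLm}$. The area formula gives
$$\int_{Y(y)}\mathcal J_t\,d\mathrm{vol}\le C_0e^{\eta't}(t+1)^{n/2}e^{nLm}\le C_1e^{2\eta't}.\tag{A.1}$$

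*Step 2: counting tubes.* Let $P$ be a finite $(\varepsilon/2)$-net of $\mathcal K$, and let $x\in Z_t(\sigma,\nu)$. Choose $y_0\in P$ within $\varepsilon/2$ of $x$. Keep $y_j=y_{j-1}$ if this point is within $\varepsilon$ of $\phi^j_\sigma(x)$. Otherwise choose a new point of $P$ within $\varepsilon/2$ of $\phi^j_\sigma(x)$.

Then $x\in Y(y)$. Each change requires the trajectory to travel at least $\varepsilon/2$, so there are at most $2\nu t/\varepsilon$ changes. For small $\nu$, the number of possible sequences is at most
$$\sum_{i\le2\nu t/\varepsilon}\binom ti|P|^{i+1}\le|P|e^{\eta't}.$$
Summing (A.1) over these sequences proves the lemma. ∎

## Appendix B. Proof of Lemma 3

*Step 1: cones.* The constant solution at $c\in\mathcal E_q$ is a connection. Its adjoint solutions are $e^{-sA}\xi$, where $A=Df_q(c)^*$. By $\beta$-transversality, $A$ has no eigenvalue with real part $\beta$. The same holds for the dual of the covariant derivative of $f_q$ on a compact neighborhood of $\mathcal E_q$.

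On this neighborhood, the cotangent space splits continuously as $F_q^+(x)\oplus F_q^-(x)$, according to real parts above and below $\beta$. Define
$$\mathcal C_q(x,b)=\{\xi:\ |\xi^-|\le b|\xi^+|\}.$$
Call a subspace of this cone *full* if its dimension is $\dim F_q^+(x)$. Every subspace of the cone lies in a full one. Indeed, it is the graph of a map of norm at most $b$ from a subspace of $F_q^+$ to $F_q^-$, and this map extends by zero on the orthogonal complement in $F_q^+$.

*Step 2: transitions.* We claim that there are $b\ge1$ and $\rho_0>0$ with the following property. Let a solution segment in $\mathcal K\setminus O$ use mode $p$ and then mode $q$, where either duration may be zero. Suppose that it starts at $x$ within $\rho_0$ of $\mathcal E_p$ and ends at $y$ within $\rho_0$ of $\mathcal E_q$. Then the derivative $\Phi$ of its transition map satisfies
$$\Phi^*\mathcal C_q(y,1/b)\subset\mathcal C_p(x,b).\tag{B.1}$$
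No bound on the duration is imposed.

Suppose the claim is false. Then there are segments on intervals $[a_i,a_i']$, with $p$ and $q$ fixed, whose endpoints approach $\mathcal E_p$ and $\mathcal E_q$. They carry nonzero adjoint solutions with
$$|\xi_i^+(a_i)|\le|\xi_i^-(a_i)|/i,\qquad |\xi_i^-(a_i')|\le|\xi_i^+(a_i')|/i .$$
Shift time and rescale so that $e^{\beta s}|\xi_i(s)|$ has maximum $1$, attained at $s=0$. Pass to a subsequence along which $(x_i(0),\xi_i(0))$ converges and the times $a_i$, $a_i'$ and the switching time converge in $[-\infty,\infty]$. The limit is a solution in $\mathcal K\setminus O$ on an interval with ends $a\le0\le a'$. It has at most one switch, and it carries an adjoint solution with $|\xi(0)|=1$ and $e^{\beta s}|\xi(s)|\le1$.

If $a$ is finite, then $x(a)\in\mathcal E_p$ and $\xi(a)\in F_p^-$. Extend the solution backward by resting at $x(a)$ in mode $p$. Then $e^{\beta s}|\xi(s)|\to0$ as $s\to-\infty$.

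If $a'$ is finite, then $x(a')\in\mathcal E_q$ and $\xi(a')\in F_q^+$. Resting there in mode $q$ gives $e^{\beta s}|\xi(s)|\to0$ as $s\to\infty$.

In every case we obtain a connection that violates Definition 1. This proves (B.1).

*Step 3: motion near equilibria.* By compactness there are $K,\alpha>0$ such that, at all unwanted equilibria and for $s\ge0$,
$$\|e^{sA}|_{F^-}\|\le Ke^{(\beta-\alpha)s},\qquad \|e^{-sA}|_{F^+}\|\le Ke^{-(\beta+\alpha)s}.$$
For large integers $m$, the map $e^{mA}$ therefore sends $\mathcal C_q(c,b)$ into $\mathcal C_q(c,1/(2b))$.

The projection onto $F^+$ commutes with $e^{mA}$. On each full subspace $\Xi\subset\mathcal C_q(c,b)$ it is an isomorphism, with distortion bounded in terms of $b$. Thus, for some $c_b>0$ and all large $m$,
$$\operatorname{Jac}(e^{mA}|\Xi)\ge c_be^{h_\beta m}\ge2e^{(h_\beta-\eta/2)m}.$$

Fix such an $m$. By continuity and compactness there is $\rho\in(0,\rho_0]$ with the following property. If $x\in\mathcal K$ is within $\rho$ of $\mathcal E_q$, its mode-$q$ trajectory on $[0,m]$ stays within $\rho_0$ of $\mathcal E_q$ and has speed at most $\nu/2$. Moreover, with $y=\phi_q^m(x)$ and $\Phi=D\phi_q^m(x)$,
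$$\Phi^*\mathcal C_q(y,b)\subset\mathcal C_q(x,1/b),\qquad \operatorname{Jac}(\Phi^*|\Xi)\ge e^{(h_\beta-\eta/2)m}\tag{B.2}$$
for every full $\Xi\subset\mathcal C_q(y,b)$.

*Step 4: counting blocks.* Let $\sigma\in\mathcal D_T$ and $x\in S_t(\sigma)$. Call a block $[im,(i+1)m]\subset[0,t]$ *regular* if its interior uses a single mode $q$ and the state at its start is within $\rho$ of $\mathcal E_q$.

The compact set $\{z\in\mathcal K\setminus O:\operatorname{dist}(z,\mathcal E_q)\ge\rho\}$ contains no equilibrium of $f_q$. So $W_q-W_q\circ\phi_q^m$ has a positive lower bound on it. Each interval of constancy of $\sigma$ therefore contains at most $n_0$ whole irregular blocks, where $n_0$ does not depend on $T$. The total time $t'$ outside regular blocks satisfies
$$t'\le m(n_0+1)(t/T+2).\tag{B.3}$$
Take $T\ge(n_0+2)m$. Then there is a regular block between any two switches in $[0,t]$. Hence the closed gap between consecutive regular blocks contains at most one switch, and (B.1) applies to it.

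*Step 5: the Gramian.* Let $A_j$ be the derivative of the transition from time $j$ to time $j+1$. For any cotangent subspaces along the trajectory with $A_j^*\Xi_{j+1}\subset\Xi_j$,
$$\mathcal J_t(x)\ge\prod_{j=0}^{t-1}\operatorname{Jac}(A_j^*|\Xi_{j+1}).\tag{B.4}$$
To see this, enlarge $\Xi_0$ to the whole cotangent space. Choose an orthonormal basis of $\Xi_t$ and, for each $j<t$, one of the orthogonal complement of $A_j^*\Xi_{j+1}$ in $\Xi_j$. These are $n$ orthonormal covectors on $\mathcal X^{t+1}$, so their pullbacks by $\Gamma_t$ span a parallelepiped of volume at most $\mathcal J_t(x)$. By backward induction, this volume equals the product in (B.4).

Now define the subspaces backward in time, starting from zero. At the right end of each regular block, enlarge the current subspace to a full subspace of $\mathcal C_q(\cdot,b)$. At all other integer times, take the pullback. Each enlargement is possible because (B.2) carries the cone of width $b$ into that of width $1/b$, and (B.1) carries the latter into the cone of width $b$ at the end of the preceding regular block.

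Let $L$ bound the covariant derivatives of the fields on $\mathcal K$. Each unit step outside regular blocks contributes at least $e^{-nL}$ to (B.4). Thus
$$\ln\mathcal J_t(x)\ge(h_\beta-\eta/2)(t-t')-nLt'.$$
The length of the trajectory is at most $\nu t/2+t'\max_{q}\max_{\mathcal K}|f_q|$. By (B.3), $t'/t$ is arbitrarily small when $T$ and $t$ are large. Both assertions follow. ∎

## Appendix C. Proof of Theorem 1

Let $\eta=(h_\beta-\kappa)/3$. Take $\nu$ from Lemma 2, and then $T_0$ and $t_0$ from Lemma 3. For integers $t\ge t_0$,
$$\operatorname{vol}S_t(\sigma)\le e^{-(h_\beta-\eta)t}\int_{Z_t(\sigma,\nu)}\mathcal J_t\,d\mathrm{vol}\le Ce^{-(\kappa+\eta)t}.$$
Since $S_t(\sigma)$ decreases with $t$, this extends to all $t\ge0$ with a larger $C$. This gives item 1.

The signals in $\mathcal P_T$ have at most $N^{t/T+1}$ restrictions to $[0,t]$. Taking $T_0\ge\max\{T_1,(\ln N)/\eta\}$ gives item 2. The sets in both items are compact and decreasing in $t$. Their intersections over $t$ are compact null sets that contain all nonconvergent states. ∎

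## Appendix D. Proof of Theorem 2

*Item 1.* Choose $\lambda>0$ below every positive real part of an eigenvalue at an unwanted equilibrium, and let $0<\beta<\lambda$. Then $h_\beta=h>0$.

Consider a connection that uses mode $p$ for $s<0$ and mode $q$ for $s>0$, possibly with $p=q$. Its limit sets consist of unwanted equilibria, by the invariance principle. The invariant manifold theorem [18] gives $x(0)\in W_p^u(c)\cap W_q^s(\mathcal E')$ for some $c$ and $\mathcal E'$. It also shows that variations tangent to $W^u_p(c)$ are $O(e^{\lambda s})$ as $s\to-\infty$, and that variations tangent to $W_q^s(\mathcal E')$ are $O(e^{\beta s/2})$ as $s\to\infty$.

If $|\xi(s)|\le Ke^{-\beta s}$, the constant pairing of $\xi$ with either kind of variation must be zero. By (5), $\xi=0$. So the family is $\beta$-transverse, and Theorem 1 applies.

*Item 2.* Since $W_q$ takes finitely many values on equilibria, the chain recurrent set of $f_q$ is its set of equilibria. By upper semicontinuity of this set and hyperbolicity, the chain recurrent set of a $C^1$-close field consists of their continuations. That field is gradient-like by Conley's theorem [19]. Small perturbations that keep $x_*$ fixed therefore stay in the class considered.

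For density, apply the Kupka–Smale theorem [20] to each mode, and move its sink back to $x_*$ by a small diffeomorphism. This gives (5) for $p=q$. Then conjugate $f_2,\dots,f_N$ in turn by small diffeomorphisms fixing $x_*$. Choose these from a finite-dimensional family generated by vector fields that vanish at $x_*$ and span the tangent space elsewhere. The stable manifolds in (5) avoid a neighborhood of $x_*$, so parametric transversality gives (5) for $p\ne q$ for almost all small parameters. Conjugation preserves the case $p=q$.

For openness, suppose that families violating (5) converge in $C^1$ to a family in the class. A nonzero covector annihilating both tangent spaces at a tangency generates an adjoint solution that decays at both ends [14]. The corresponding connections avoid a fixed neighborhood of $x_*$. Shift time so that the norm of each adjoint solution is largest at $s=0$, normalize, and pass to a limit. This yields a connection of the limit family with a bounded nonzero adjoint solution. Variations tangent to its stable manifold decay forward, and those tangent to its unstable manifold decay backward. The adjoint solution annihilates both, so the limit family violates (5).

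*Item 3.* With $L$ as in Appendix B, every adjoint solution satisfies $|\xi(s)|\ge e^{-L|s|}|\xi(0)|$. For $\beta<-L$ and $\xi\ne0$, it follows that $e^{\beta s}|\xi(s)|\to\infty$ as $s\to-\infty$. The family is thus $\beta$-transverse. All eigenvalues lie to the right of $\beta$, so $h_\beta\ge d_0$. ∎

## Appendix E. Proof of Theorem 3

Assumption 1 holds with $W_q=V_q$. At each unwanted critical point, the Hessian of $V_q$ is congruent to that of $\Psi$, and so has a negative eigenvalue.

In item 1 this Hessian is negative semidefinite and nonzero. Hence $\operatorname{div}f_q$ is positive and equals the sum of the unstable eigenvalues. Theorem 2(3) applies with $d_0=h$.

For item 2 we use the familiar fact that mixing directions stabilizes a linear system of negative trace (cf. [21]). Let $c$ be an unwanted critical point with Hessian $\operatorname{diag}(a_1,\dots,a_n)$ in an orthonormal basis, where $a_1>0$. Choose $s>0$ with
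$$\tau=s^2a_1+a_2+\dots+a_n>0.$$
Every linear map of positive determinant is the derivative at $c$ of a diffeomorphism that fixes $c$ and is supported near $c$. We can therefore choose $\mathcal T_1,\dots,\mathcal T_n$ so that the Hessians of $V_1,\dots,V_n$ at $c$ are the cyclic permutations of $\operatorname{diag}(s^2a_1,a_2,\dots,a_n)$. Reversing one coordinate corrects the sign of the determinant when necessary.

Run these $n$ modes cyclically, each for time $T$. The period map fixes $c$ and has derivative $e^{-\tau T}I$ there. A neighborhood of $c$ therefore converges to $c$.

It remains to make the family synergistic. Let $\ell>0$ be the least positive critical value of $\Psi$. Since $\mathcal X\setminus\{x_*\}$ is connected, each point can be moved into $\{\Psi<\ell/2\}$ by a diffeomorphism fixing $x_*$. By compactness, adding finitely many such warps gives $\min_pV_p<\ell/2$ everywhere. At its unwanted critical points each $V_q$ is at least $\ell$, so the gap exceeds $\ell/2$. The periodic signal above is still available.

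The last assertion follows from (3). ∎

## Appendix F. Proof of Proposition 1

The function $W_q=k_1V_q+\omega^\top J\omega$ satisfies $\dot W_q=-2k_2|\omega|^2$, so each mode is gradient-like. The Jacobian at $(I,0)$ is Hurwitz because $\operatorname{Hess}V_q(I)>0$.

If $\bar\rho$ bounds all $|\rho_q|$, then
$$\tfrac{d}{dt}\,\omega^\top J\omega\le2|\omega|(k_1\bar\rho-k_2|\omega|).$$
Hence
$$\mathcal K=\{\omega^\top J\omega\le4\lambda^J_{\max}(k_1\bar\rho/k_2)^2\}$$
is forward invariant and every solution enters it. Thus Assumption 1 holds.

It suffices to prove $T$-safety on $\mathcal K$. Indeed, there are countably many finite sequences of clocked modes, and their solution maps pull null sets back to null sets.

At an equilibrium with $H=\operatorname{Hess}V_q$, the eigenvalues solve
$$\det\bigl(\lambda^2J+\lambda k_2I+\tfrac12k_1H\bigr)=0.\tag{F.1}$$

*Item 1.* This is the standard synergy argument [1,3]. The active $W_q$ never increases, which gives stability. It drops by at least $k_1\delta$ at each switch, so the mode is eventually constant. The limit set is then a connected set of equilibria of that mode. If these were unwanted, the test would trigger at a late tick. Hence the limit set is $\{(I,0)\}$.

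*Item 2.* In the left-invariant frame, the variational equation on $\mathcal K$ has matrix
$$\operatorname{diag}(0,-k_2J^{-1})+B(s),$$
where $\|B(s)\|\le\bar B$ independently of $k_2\ge1$. Put $a=k_2/(2\lambda_{\max}^J)$ and $\beta=-a$, and take $k_2$ so large that $a>\bar B$.

For an adjoint solution, write $e^{\beta s}\xi=\zeta=(\zeta_1,\zeta_2)$ and set $E=|\zeta_2|^2-|\zeta_1|^2$. Then
$$\dot E\ge2(a-\bar B)|\zeta|^2\ge2(a-\bar B)|E|.$$
If $\zeta\ne0$, then $E$ is strictly increasing, so it is nonzero at some time. It is therefore unbounded in one time direction. This proves $\beta$-transversality.

At an equilibrium, three eigenvalues lie within $\bar B$ of zero, and the other three have real part at most $-2a+\bar B<\beta$. Substitute $\lambda=z/k_2$ in (F.1). As $k_2\to\infty$, the three corresponding roots $z$ tend to the eigenvalues of $-\frac12k_1H$, uniformly over equilibria. Hence
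$$k_2h_\beta\to\tfrac12k_1\min(-\operatorname{tr}H)>0,$$
where the minimum is over unwanted equilibria. Theorem 1 applies for large $k_2$.

*Item 3.* As $k\to0$, all modes converge in $C^\infty$ to the unwarped field $f_0$. Fix one set $\mathcal K$ for all small $k$, and let $\mathcal E_0$ be the set of unwanted equilibria of $f_0$.

We first examine (F.1) on $\mathcal E_0$. Pairing its matrix with a null vector shows that nonreal roots have negative real part. By (3), the eigenvalues of $H$ take finitely many values, so the matrix is nonsingular for all small $\lambda>0$, uniformly on $\mathcal E_0$. By (3) and (7), it has a nonpositive eigenvalue at $\lambda=\underline h$, and it is positive definite for large $\lambda$. So there is a root at least $\underline h$. Consequently, for small $\beta>0$, no eigenvalue has real part $\beta$, and $h_\beta\ge\underline h$ for $f_0$.

Choose $\eta>0$ with $\underline h-3\eta>(\ln N)/T$. Take $\nu$ from Lemma 2, uniformly for small $k$. Apply Step 3 of Appendix B to $f_0$ with $b=1$, obtaining $m$ and an arbitrarily small $\rho$. That step uses only the spectral splitting, and its estimates at equilibria have strict margins. So, for small $k$, (B.2) and the speed bound hold within $\rho$ of $\mathcal E_0$ for the time-$m$ transition of every signal.

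The states at multiples of $m$ form a pseudo-orbit of $\phi_0^m$, with error tending to zero with $k$. For small $k$, every such pseudo-orbit eventually stays within $\rho$ of the chain recurrent set. Otherwise, limit points outside this neighborhood would accumulate, as $k\to0$, at a chain recurrent point. The chain recurrent set is $\mathcal E_0\cup\{(I,0)\}$, because $k_1\Psi_M+\omega^\top J\omega$ takes finitely many values on equilibria [19].

A common local quadratic Lyapunov function shows that nonconvergent solutions avoid a fixed neighborhood of $(I,0)$. For small $\rho$, they therefore satisfy (B.2) and the speed bound on all late blocks. By (B.4), each state in $\mathcal K$ that fails to converge under some clocked signal belongs, for all large integers $t$, to
$$Y_t=\bigcup_{\sigma\in\mathcal P_T}\bigl\{x\in Z_t(\sigma,\nu):\ \mathcal J_t(x)\ge e^{(\underline h-2\eta)t}\bigr\}.$$
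Lemma 2 gives
$$\operatorname{vol}Y_t\le CN^{t/T+1}e^{-(\underline h-3\eta)t}\to0.$$
Hence $\liminf_tY_t$ has measure zero. ∎
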